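\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}^n_{+}}
\newcommand{\Rpp}{\mathbb{R}^n_{++}}
\newcommand{\xbar}{\bar{x}}
\newcommand{\eps}{\varepsilon}

\title{\bf Global stability of Hill networks\\ with weak cooperativity on negative cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Sontag \cite{Sontag} recently proved that a positive equilibrium of a
Michaelis--Menten network attracts all positive solutions, whatever the graph
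and the parameters. His contraction argument covers Hill exponents up to one.
We prove the same conclusion, for every graph and all parameters, when the
exponents have product at most one on each positive cycle and geometric mean at
most $1+1/(36NL)$ on each negative cycle. Here $L$ and $N$ bound the lengths of
cycles and paths, and neither exceeds the number $n$ of species. The condition
on positive cycles is necessary for a result valid for all parameters. The
margin on negative cycles has the optimal order $n^{-2}$ in terms of $n$, and
no such margin exists if arbitrary delays are allowed. The proof replaces
contraction by an extremal argument for the H\"older seminorm of a bounded
solution.
\end{abstract}

\section{Introduction}

Blanchini, Breda, Giordano and Liessi \cite{BBGL} considered networks in which
each species decays linearly and is produced at a rate that is a sum of
Michaelis--Menten terms. They showed that a positive equilibrium is unique and
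locally stable, for every topology and all parameter values. Sontag
\cite{Sontag} then proved global stability, by observing that the flow
contracts Thompson's part metric. His proof applies to Hill functions with
exponent at most one, and he points to a bistable example from \cite{BBGL} as
the obstacle to going further. Bistability, however, needs a positive feedback
cycle. We show here that, in the absence of delays, positive cycles are the only
obstacle to raising the exponents above one. A positive equilibrium is globally
stable on the open orthant as soon as the product $p(C)$ of the exponents along
each cycle $C$ satisfies
\[
p(C)\le1\quad\text{if $C$ is positive},\qquad
p(C)^{1/|C|}\le1+\frac1{36NL}\quad\text{if $C$ is negative}.
\]
The numbers $L,N\le n$ are defined in Section~\ref{sec:model}. The margin is
small, but it is independent of the decay rates, thresholds and production
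rates, and it allows cycles to overlap in any way. In terms of $n$ it is at
least $1/(36n^2)$, and for $n\ge3$ no margin larger than $9/n^2$ is possible.

Two kinds of tools were available for exponents above one. Cyclic small-gain
conditions, as in \cite{DRW}, ignore signs and lead to the requirement
$p(C)\le1$ on all cycles (see Section~\ref{sec:delay}). Tools that use signs
start from the secant condition for a single negative loop
\cite{TysonOthmer,Thron}. Arcak and Sontag \cite{AS06,AS08} obtained global
versions of it under sector bounds, and Arcak \cite{Arcak} extended the
underlying matrix criterion to cactus graphs. Signs are also exploited in the
contraction results of Angulo and Slotine \cite{AnguloSlotine}, for graphs with
no cycle longer than two, and of Ofir and Margaliot \cite{OfirMargaliot}, who
treat a Goodwin model with a non-absolute norm. To our knowledge, the global
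results of this second kind all need either a special topology or bounds that
involve the kinetic parameters.

We keep the logarithmic coordinates of \cite{Sontag}, but we use neither a
contracting metric nor a Lyapunov function. Instead we take a bounded solution
defined for all real times, and study the intervals $[s,t]$ on which
\[
\max_i\frac{|\log x_i(t)-\log x_i(s)|}{\sqrt{t-s}}
\]
is nearly maximal. A nearly maximal increment of one species can be traced to a
nearly maximal increment of one of its regulators, over almost the same
interval. Repeating this step must eventually close a cycle, and we show that
the cycle can be neither positive nor negative.

\section{The model}\label{sec:model}

For $n\ge2$, let
\begin{equation}
\dot x_i=-d_ix_i+f_i(x),\qquad f_i(x):=b_i+\sum_{j\to i}h_{ij}(x_j),
\qquad i=1,\dots,n,
\label{eq:sys}
\end{equation}
where the sum runs over the edges entering $i$ in a directed graph without
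self-loops. Each edge $j\to i$ has a sign $\sigma_{ij}=\pm1$ and an exponent
$p_{ij}>0$, and
\begin{equation}
h_{ij}(s)=a_{ij}\frac{s^{p_{ij}}}{k_{ij}^{p_{ij}}+s^{p_{ij}}}
\quad\text{if }\sigma_{ij}=1,\qquad
h_{ij}(s)=a_{ij}\frac{k_{ij}^{p_{ij}}}{k_{ij}^{p_{ij}}+s^{p_{ij}}}
\quad\text{if }\sigma_{ij}=-1 .
\label{eq:hill}
\end{equation}
We call these edges activating and inhibitory, respectively. By the
\emph{network} we mean the signed graph together with the exponents. The
\emph{parameters} are $d_i,a_{ij},k_{ij}>0$ and $b_i\ge0$. The
Michaelis--Menten case is $p_{ij}\equiv1$.

Put $\Rp=[0,\infty)^n$ and $\Rpp=(0,\infty)^n$. Solutions take values in $\Rp$.
They exist for all positive times because $f$ is bounded, and $\Rpp$ is forward
invariant because $\dot x_i\ge-d_ix_i$. If some exponent is below one, the
vector field is not Lipschitz at the boundary, and statements about boundary
initial data refer to every solution with those data. Thompson's metric on
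$\Rpp$ is $\rho(x,z)=\max_i|\log(x_i/z_i)|$. We take three properties from
\cite{BBGL,Sontag}:
\begin{itemize}\itemsep1pt
\item[(A1)] every node $i$ with $b_i=0$ has an incoming edge;
\item[(A2)] the graph is strongly connected;
\item[(A3)] some $b_i$ is positive, or some edge is inhibitory.
\end{itemize}
Property (A1) holds whenever there is an equilibrium in $\Rpp$.

Paths and cycles are directed and have no repeated nodes. A cycle $C$ has a
length $|C|$, a sign $\sigma(C)$ equal to the product of its signs, and an
exponent $p(C)$ equal to the product of its exponents. Let $L$ be the length of
a longest cycle, with $L=2$ if there are no cycles. Let $N$ be the largest
number of nodes on a path that stays within one strongly connected component.
Thus $L,N\le n$, and $|C|\le\min(L,N)$ for every cycle. Our hypotheses are:
\begin{itemize}\itemsep1pt
\item[(C1)] $p(C)\le1$ for every positive cycle $C$;
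\item[(C2)] $p(C)\le\mu^{|C|}$ for every negative cycle $C$, where
$\mu:=1+\dfrac1{36NL}$.
\end{itemize}
Both are conditions on the network alone. Both hold if all exponents are at
most one.

\section{The key observation}

In the coordinates $y_i=\log x_i$, the system on $\Rpp$ reads $\dot y=G(y)$,
with $G_i(y)=-d_i+f_i(x)/x_i$. The following computation is the one in
\cite{Sontag}, with the exponents carried along.

\begin{lemma}\label{lem:gain}
For every edge and every $s>0$,
\begin{equation}
\frac{s\,h_{ij}'(s)}{h_{ij}(s)}
=\sigma_{ij}\,p_{ij}\Bigl(1-\frac{h_{ij}(s)}{a_{ij}}\Bigr).
\label{eq:gain}
\end{equation}
For $j\ne i$, the derivative $\partial G_i/\partial y_j$ has sign $\sigma_{ij}$
if $j\to i$ is an edge and vanishes otherwise. Under \emph{(A1)}, at every
point,
\begin{equation}
\frac{\partial G_i}{\partial y_i}
+\sum_{j\to i}\frac1{p_{ij}}\Bigl|\frac{\partial G_i}{\partial y_j}\Bigr|<0 .
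\label{eq:dom}
\end{equation}
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:hill} gives \eqref{eq:gain}. We have
$\partial G_i/\partial y_i=-f_i(x)/x_i$ and
$\partial G_i/\partial y_j=x_jh_{ij}'(x_j)/x_i$. Hence the left side of
\eqref{eq:dom} equals
$-\bigl(b_i+\sum_{j\to i}h_{ij}(x_j)^2/a_{ij}\bigr)/x_i$.
\end{proof}

We use \eqref{eq:dom} through the following consequence. If two states differ
in coordinate $i$ and this difference is not shrinking, then some regulator of
$i$ accounts for it, with the correct sign.

\begin{corollary}\label{cor:two}
Assume \emph{(A1)}, and let $Y\subset\R^n$ be compact and convex. There is
$\theta\in(0,1)$ with the following property. If $y,z\in Y$ and $\eps=\pm1$
satisfy $\eps(y_i-z_i)>0$ and $\eps\bigl(G_i(y)-G_i(z)\bigr)\ge0$, then some
edge $j\to i$ satisfies
\[
\theta\,p_{ij}\,\sigma_{ij}\,\eps\,(y_j-z_j)\;\ge\;\eps\,(y_i-z_i).
\]
\end{corollary}

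\begin{proof}
By \eqref{eq:dom} and compactness, there is $\theta\in(0,1)$ such that every
Jacobian $A=\mathrm DG(\xi)$ with $\xi\in Y$ satisfies $A_{ii}<0$ and
$\sum_{j\to i}|A_{ij}|/p_{ij}\le\theta|A_{ii}|$. These inequalities and the
signs of the entries are preserved by averaging. Let $A$ be the average of
$\mathrm DG$ over the segment from $z$ to $y$, and let $\delta=\eps(y-z)$. Then
$(A\delta)_i\ge0$, so
\[
0<|A_{ii}|\,\delta_i\le\sum_{j\to i}\frac{|A_{ij}|}{p_{ij}}\;
p_{ij}\sigma_{ij}\delta_j .
\]
The largest of the numbers $p_{ij}\sigma_{ij}\delta_j$ is therefore positive,
and the sum is at most $\theta|A_{ii}|$ times that number.
\end{proof}

The next proposition is the main step, and it involves no differential
equation. A \emph{chain} is a sequence of edges $i_k\to\cdots\to i_1\to i_0$ in
which $i_0,\dots,i_{k-1}$ are distinct; the node $i_k$ may repeat one of them.
Given a curve $y:\R\to\R^n$ and an interval $I=[s,t]$, we write $|I|=t-s$ and
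$\Delta_i(I)=y_i(t)-y_i(s)$.

\begin{proposition}\label{prop:key}
Let $L\ge2$ and $\gamma=1/(36L)$. Consider a finite directed graph on
$\{1,\dots,n\}$, possibly with parallel edges, having no self-loops and no cycle
longer than $L$. Let each edge $e$ have a sign $\sigma_e$ and a gain $g_e>0$.
Suppose that the product of the gains is
\begin{enumerate}\itemsep1pt
\item[(i)] less than $1$ on every positive cycle;
\item[(ii)] less than $1/(1-\gamma)$ on every chain.
\end{enumerate}
Let $y:\R\to\R^n$ be $C^1$, with $y$ and $\dot y$ bounded, and suppose that
\begin{enumerate}
\item[(P)] whenever $i$, $I=[s,t]$ and $\eps=\pm1$ satisfy $\eps\Delta_i(I)>0$
and $\eps\bigl(\dot y_i(t)-\dot y_i(s)\bigr)\ge0$, there is an edge $e:j\to i$
with $g_e\sigma_e\eps\Delta_j(I)\ge\eps\Delta_i(I)$.
\end{enumerate}
Then $y$ is constant.
\end{proposition}

\begin{proof}
Suppose not. We shall construct an infinite sequence of distinct nodes, which
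is absurd.

\emph{Step 1 (normalization).}
Let $\Gamma\ge1$ be the largest product of gains on a chain, the empty chain
included. By (ii), $\Gamma(1-\gamma)<1$. The number
$H=\sup_{i,\,|I|>0}|\Delta_i(I)|/\sqrt{|I|}$ is positive, and it is finite
because $y$ and $\dot y$ are bounded. Choose a node $i_0$, a sign $\eps_0$ and
a nondegenerate interval $I_0$ with
$\eps_0\Delta_{i_0}(I_0)\ge\Gamma(1-\gamma)H\sqrt{|I_0|}$. Property (P) is
unaffected when time and $y$ are multiplied by positive constants. We may
therefore assume that
\begin{equation}
|I_0|=1,\qquad \eps_0\Delta_{i_0}(I_0)\ge\Gamma(1-\gamma),\qquad
|\Delta_i(I)|\le\sqrt{|I|}\quad\text{for all $i$ and $I$}.
\label{eq:holder}
\end{equation}

\emph{Step 2 (the induction).}
Put $\lambda=2\gamma$. We construct edges $e_m:i_{m+1}\to i_m$ and intervals
$I_m=[s_m,t_m]$, of lengths $\ell_m$. With these we associate
\[
c_m=\Gamma^{-1}g_{e_0}\cdots g_{e_{m-1}},\qquad
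\eps_m=\eps_0\,\sigma_{e_0}\cdots\sigma_{e_{m-1}},\qquad
F_m(I)=c_m\eps_m\Delta_{i_m}(I)-\sqrt{|I|},
\]
and the family of intervals
\[
W_m=\bigl\{[s,t]:\ s\le s_m\le t\le t_m\bigr\}.
\]
We require that
\begin{enumerate}\itemsep1pt
\item[(a$_m$)] $I_{m+1}$ maximizes $F_m(I)-\lambda\bigl||I|-\ell_m\bigr|$ over
$I\in W_m$;
\item[(b$_m$)] $F_{m+1}(I_{m+1})\ge F_m(I_{m+1})$.
\end{enumerate}

Suppose that distinct nodes $i_0,\dots,i_k$, the edges between them, and
intervals $I_0,\dots,I_k$ have been chosen so that (a$_m$) and (b$_m$) hold for
$m<k$. For $m\le k$ we have $c_m\le1$, and hence $F_m\le0$ by
\eqref{eq:holder}. The function in (a$_k$) is continuous on the closed set
$W_k$ and tends to $-\infty$ as $s\to-\infty$. So we can choose $I_{k+1}$
satisfying (a$_k$). It remains to find an edge $e_k$ satisfying (b$_k$), and to
show that $i_{k+1}$ is a new node.

For $m\le k$ put $u_m=F_m(I_{m+1})-F_m(I_m)$. Since $I_m\in W_m$,
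\begin{equation}
u_m\ge\lambda\,|\ell_{m+1}-\ell_m| .
\label{eq:u}
\end{equation}
Together with \eqref{eq:holder} and (b$_m$), this gives
\begin{equation}
-\gamma\le F_0(I_0)\le F_0(I_1)\le F_1(I_1)\le\cdots\le F_k(I_k)
\le F_k(I_{k+1})\le0 .
\label{eq:ladder}
\end{equation}
Consequently $\sum_{m\le k}|\ell_{m+1}-\ell_m|\le\sum_{m\le k}u_m/\lambda\le1/2$.
Writing $U=\sum_{m\le k}(\ell_{m+1}-\ell_m)^+$, we obtain
\begin{equation}
0\le U\le\tfrac12,\qquad \tfrac12\le\ell_m\le1+U\quad(0\le m\le k+1).
\label{eq:length}
\end{equation}

\emph{Step 3 (the intervals move slowly).}
Fix $m\le k$. Put $\alpha=s_m-s_{m+1}\ge0$ and
$\beta=t_m-t_{m+1}\in[0,\ell_m]$, so that $\ell_{m+1}-\ell_m=\alpha-\beta$. The
union $I^\cup=[s_{m+1},t_m]$ and the intersection $I^\cap=[s_m,t_{m+1}]$ of
$I_m$ and $I_{m+1}$ both belong to $W_m$. Their lengths are $\ell_m+\alpha$ and
$\ell_m-\beta$. Since
$\Delta_i(I^\cup)+\Delta_i(I^\cap)=\Delta_i(I_m)+\Delta_i(I_{m+1})$,
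\begin{align*}
F_m(I^\cup)+F_m(I^\cap)&-F_m(I_m)-F_m(I_{m+1})\\
&=\sqrt{\ell_m}+\sqrt{\ell_m+\alpha-\beta}
-\sqrt{\ell_m+\alpha}-\sqrt{\ell_m-\beta}\\
&=\frac14\int_0^\alpha\!\!\int_0^\beta(\ell_m+\xi-\eta)^{-3/2}\,d\eta\,d\xi
\;\ge\;\kappa\,\alpha\beta,
\end{align*}
where $\kappa:=\frac14(1+U)^{-3/2}$. The last step is Jensen's inequality: the
mean of $\ell_m+\xi-\eta$ over the rectangle is
$(\ell_m+\ell_{m+1})/2\le1+U$. On the other hand, (a$_m$) shows that both
$F_m(I^\cup)-\lambda\alpha$ and $F_m(I^\cap)-\lambda\beta$ are at most
$F_m(I_{m+1})-\lambda|\alpha-\beta|$. Adding these two bounds, we find
\[
u_m\;\ge\;\kappa\alpha\beta-\lambda(\alpha+\beta)+2\lambda|\alpha-\beta|
\;\ge\;\lambda|\alpha-\beta|+\kappa\tau(\tau-\tau_*),
\]
where $\tau=\min(\alpha,\beta)$ and $\tau_*=2\lambda/\kappa$. It follows that
\[
\max(\alpha,\beta)=\tau+|\alpha-\beta|\le\tau_*+u_m/\lambda .
\]
Indeed, if $\tau>\tau_*$ we use the preceding inequality and
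$\kappa\tau\ge\lambda$, and if $\tau\le\tau_*$ we use \eqref{eq:u}. Since
$\max(\alpha,\beta)=\beta+(\alpha-\beta)^+$, we have proved that
\begin{equation}
t_{m+1}-t_m\;\ge\;(\ell_{m+1}-\ell_m)^+-u_m/\lambda-\tau_* .
\label{eq:move}
\end{equation}

Now let $0\le r\le k$ with $k+1-r\le L$, and write
\[
t_{k+1}-s_r=1+\sum_{m<r}(\ell_{m+1}-\ell_m)+\sum_{m=r}^k(t_{m+1}-t_m).
\]
By \eqref{eq:u}, each term of the first sum is at least
$(\ell_{m+1}-\ell_m)^+-u_m/\lambda$. We apply \eqref{eq:move} to the second
sum, which has at most $L$ terms. As
$L\tau_*=16L\gamma(1+U)^{3/2}=\frac49(1+U)^{3/2}$, the result is
\begin{equation}
t_{k+1}-s_r\;\ge\;\frac12+U-\frac49(1+U)^{3/2}\;\ge\;\frac1{18}.
\label{eq:overlap}
\end{equation}
For the last inequality, the middle expression is concave in $U$, and its
values at $U=0$ and $U=1/2$ are $1/18$ and $1-\sqrt{2/3}>1/18$.

\emph{Step 4 (the next edge).}
Taking $r=k$ in \eqref{eq:overlap} gives $t_{k+1}>s_k$. Hence small translates
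of $I_{k+1}$ to the left remain in $W_k$. Translation preserves length, so
(a$_k$) implies
\[
\eps_k\bigl(\dot y_{i_k}(t_{k+1})-\dot y_{i_k}(s_{k+1})\bigr)\ge0 .
\]
Moreover $c_k\eps_k\Delta_{i_k}(I_{k+1})\ge\sqrt{\ell_{k+1}}-\gamma>0$, by
\eqref{eq:ladder} and \eqref{eq:length}. Property (P) now provides an edge
$e_k:i_{k+1}\to i_k$ such that
\begin{equation}
c_{k+1}\eps_{k+1}\Delta_{i_{k+1}}(I_{k+1})\ge
c_k\eps_k\Delta_{i_k}(I_{k+1})\ge\sqrt{\ell_{k+1}}-\gamma>0 .
\label{eq:next}
\end{equation}
In particular (b$_k$) holds. The edges $e_k,\dots,e_0$ form a chain, so
$c_{k+1}\le1$.

\emph{Step 5 (the next node is new).}
Suppose that $i_{k+1}=i_r=:i$ for some $r\le k$. Then $e_k,\dots,e_r$ form a
cycle, so $k+1-r\le L$ and \eqref{eq:overlap} applies. Thus
\[
s_{k+1}\le s_r<t_{k+1}\le t_r,\qquad \omega:=t_{k+1}-s_r\ge\tfrac1{18},
\]
and in particular $I_{k+1}\in W_r$.

If the cycle is positive, then $\eps_{k+1}=\eps_r$, and $c_{k+1}<c_r$ by (i).
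By \eqref{eq:next}, (b$_m$) and \eqref{eq:u},
\[
F_r(I_{k+1})>F_{k+1}(I_{k+1})\ge F_r(I_{r+1})+\sum_{m=r+1}^ku_m
\ge F_r(I_{r+1})+\lambda|\ell_{k+1}-\ell_{r+1}| .
\]
The triangle inequality then gives
\[
F_r(I_{k+1})-\lambda|\ell_{k+1}-\ell_r|>F_r(I_{r+1})-\lambda|\ell_{r+1}-\ell_r|,
\]
which contradicts (a$_r$).

If the cycle is negative, then $\eps_{k+1}=-\eps_r$. Since $c_r,c_{k+1}\le1$,
it follows from \eqref{eq:ladder} and \eqref{eq:next} that
\[
\eps_r\bigl(\Delta_i(I_r)-\Delta_i(I_{k+1})\bigr)
\ge\sqrt{\ell_r}+\sqrt{\ell_{k+1}}-2\gamma .
\]
The common part of the two intervals cancels on the left side, which therefore
equals $\eps_r\bigl(\Delta_i([t_{k+1},t_r])-\Delta_i([s_{k+1},s_r])\bigr)$. By
\eqref{eq:holder}, this is at most
$\sqrt{\ell_r-\omega}+\sqrt{\ell_{k+1}-\omega}$. Using
$\sqrt\ell-\sqrt{\ell-\omega}\ge\omega/(2\sqrt\ell)$ and
$\ell_r,\ell_{k+1}\le3/2$, we conclude that
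\[
2\gamma\ge\omega\sqrt{2/3}>\tfrac1{23}.
\]
But $2\gamma=1/(18L)\le1/36$. Hence $i_{k+1}$ is a new node, and the induction
continues.
\end{proof}

\begin{remark}
Three ingredients of this proof have precedents. Following a dominant neighbour
until a cycle closes is Brualdi's method for locating eigenvalues
\cite{Brualdi}. Working at a pair of points where a concave modulus of
continuity is nearly attained is a familiar technique for partial differential
equations \cite{IshiiLions,KNV}. Penalizing by a distance, so that successive
maximizers can be compared through the triangle inequality, comes from
Ekeland's variational principle \cite{Ekeland}. Here the penalty is what
allows positive cycles to have gain arbitrarily close to one.
\end{remark}

\section{Boundedness and existence of an equilibrium}

We will make repeated use of a standard rescaling.

\begin{lemma}\label{lem:weights}
Let positive numbers $r_{ij}$ be attached to the edges $j\to i$ of a finite
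directed graph, with product at most one on every cycle. Then there are $w_i>0$
such that $r_{ij}w_j\le w_i$ on every edge.
\end{lemma}

\begin{proof}
Let $w_i$ be the supremum of the products over all walks ending at $i$,
including the empty walk. Deleting a cycle from a walk does not decrease its
product, so $1\le w_i<\infty$. Appending the edge $j\to i$ to the walks ending
at $j$ gives the inequality.
\end{proof}

Thompson balls need not be invariant in our setting. The following boxes take
their place.

\begin{lemma}\label{lem:box}
Assume \emph{(C1)}, and let $\xbar\in\Rpp$ be an equilibrium. Then every compact
subset of $\Rpp$ is contained in a compact forward invariant box
$K\subset\Rpp$.
\end{lemma}

\begin{proof}
A cycle of activating edges is positive. Lemma~\ref{lem:weights}, applied to
these edges only, gives $w_i>0$ with $p_{ij}w_j\le w_i$ whenever
$\sigma_{ij}=1$. Let
\[
K=\prod_i\bigl[e^{-rw_i}\xbar_i,\,B_i\bigr],
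\]
where we first choose large numbers $B_i>(b_i+\sum_{j\to i}a_{ij})/d_i$ and then
a large $r>0$. Any given compact subset of $\Rpp$ lies in such a box, and
$\dot x_i<0$ on the face $x_i=B_i$.

Let $x\in K$. On an activating edge, monotonicity and \eqref{eq:gain} give
\[
h_{ij}(x_j)\ge h_{ij}(e^{-rw_j}\xbar_j)>e^{-rp_{ij}w_j}h_{ij}(\xbar_j)
\ge e^{-rw_i}h_{ij}(\xbar_j).
\]
On an inhibitory edge, $h_{ij}(x_j)\ge h_{ij}(B_j)>e^{-rw_i}h_{ij}(\xbar_j)$
once $r$ is large. Also $b_i>e^{-rw_i}b_i$ if $b_i>0$. Summing and using (A1),
we get $f_i(x)>e^{-rw_i}f_i(\xbar)=d_ie^{-rw_i}\xbar_i$. So $\dot x_i>0$ on the
lower face.
\end{proof}

The next lemma needs no condition on the exponents. Its proof follows
\cite{Sontag}.

\begin{lemma}\label{lem:pos}
Assume \emph{(A2)} and \emph{(A3)}. Every solution starting in $\Rp$ lies in
$\Rpp$ for all $t>0$. An equilibrium exists, and all equilibria lie in $\Rpp$.
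\end{lemma}

\begin{proof}
Every solution satisfies $x_i(t)\ge\int_0^te^{-d_i(t-s)}f_i(x(s))\,ds$. By (A3)
some $f_i$ is positive throughout $\Rp$, so the corresponding $x_i$ is positive
for $t>0$. The same inequality passes this property from $j$ to $i$ along each
edge $j\to i$, and by (A2) it reaches every node. Applying this to constant
solutions shows that equilibria are positive. Finally, the map
$x\mapsto(f_i(x)/d_i)_i$ sends a large box $[0,B]^n$ into itself. Brouwer's
theorem gives a fixed point, which is an equilibrium.
\end{proof}

\section{Local stability}

The linearization will give us exponential rates, and also the limits on any
global theorem. For a single loop, the relevant hypothesis is the classical
secant condition \cite{TysonOthmer,Thron}. We impose it on each cycle:
\begin{itemize}
\item[(S)] $p(C)\le\sec^m(\pi/m)$ for every negative cycle $C$ of length
$m\ge3$.
\end{itemize}
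Condition (C2) implies (S), because
$\mu\le1+1/(36m^2)<1+\pi^2/(2m^2)\le\sec(\pi/m)$. To pass from one loop to a
general graph we again follow dominant neighbours, as in \cite{Brualdi}; see
\cite{KelloggStephens} for a related bound on eigenvalues by cycle lengths. For
the converse we let one cycle dominate the network.

\begin{lemma}\label{lem:cycle}
Fix a network and a cycle $C$ of length $m$. For each $\eta\in(0,1)$ there are
parameters, with all $d_i=1$ and all $b_i>0$, for which $(1,\dots,1)$ is an
equilibrium and the following holds. As $\eta\to0$, the matrix
$M_\eta=\bigl(h_{ij}'(1)\bigr)$, with zero entries off the edges, tends to a
matrix whose spectrum contains all $m$th roots of $\sigma(C)p(C)$.
\end{lemma}

\begin{proof}
Choose $k_{ij}$ so that $h_{ij}(1)/a_{ij}=\eta$. Then choose $a_{ij}$ so that
$h_{ij}(1)=1-\eta$ on the edges of $C$ and $h_{ij}(1)=\eta/n$ on the others.
Put $b_i=1-\sum_{j\to i}h_{ij}(1)$, which is positive. By \eqref{eq:gain},
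$h_{ij}'(1)$ tends to $\sigma_{ij}p_{ij}$ on $C$ and to zero elsewhere.
\end{proof}

\begin{theorem}[local stability]\label{thm:local}
If a network satisfies \emph{(C1)} and \emph{(S)}, then for all parameters the
Jacobian of \eqref{eq:sys} at any equilibrium in $\Rpp$ is Hurwitz. If either
condition fails, then for some parameters with all $b_i>0$ there is an unstable
equilibrium in $\Rpp$.
\end{theorem}

\begin{proof}
The Jacobian at $\xbar$ is similar to $A=\mathrm DG(\log\xbar)$. Suppose that
$Av=\zeta v$, with $v\ne0$ and $\operatorname{Re}\zeta\ge0$. If $v_i\ne0$, then
\eqref{eq:dom} gives
\[
\sum_{j\to i}A_{ij}\operatorname{Re}\frac{v_j}{v_i}
=\operatorname{Re}\zeta-A_{ii}>\sum_{j\to i}\frac{|A_{ij}|}{p_{ij}} .
\]
So for some edge $j\to i$ the number $z_i=\sigma_{ij}v_j/v_i$ has real part
greater than $1/p_{ij}$. In particular $v_j\neq0$. Following such edges
backwards, we reach a cycle $C$, of length $m$ say, on which
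$\prod z_i=\sigma(C)$. Let $\vartheta_i\in(-\pi/2,\pi/2)$ be the argument of
$z_i$. Since $\prod|z_i|=1$,
\[
\prod\cos\vartheta_i=\prod\operatorname{Re}z_i>1/p(C).
\]
If $C$ is positive, this contradicts (C1). If $C$ is negative, then
$\sum|\vartheta_i|\ge\pi$, so $m\ge3$. As $\log\cos$ is concave and decreasing
on $[0,\pi/2)$, we get $\prod\cos\vartheta_i\le\cos^m(\pi/m)$, which
contradicts (S).

Conversely, if a cycle $C$ of length $m$ violates (C1) or (S), then some $m$th
root of $\sigma(C)p(C)$ has real part greater than one. For small $\eta$, the
Jacobian $M_\eta-I$ from Lemma~\ref{lem:cycle} then has an eigenvalue with
positive real part.
\end{proof}

\section{Uniqueness and global convergence}

\begin{theorem}[bounded complete solutions]\label{thm:entire}
Assume \emph{(A1)} and \emph{(C1)}. Then \eqref{eq:sys} has at most one
equilibrium in $\Rpp$. If \emph{(C2)} also holds, then every solution that is
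defined for all $t\in\R$ and stays in a compact subset of $\Rpp$ is constant.
\end{theorem}

\begin{proof}
Suppose that $G(y)=G(z)=0$ and $\delta=y-z\ne0$. For each $i$ with
$\delta_i\ne0$, Corollary~\ref{cor:two} gives an edge $j\to i$ with
$p_{ij}|\delta_j|>|\delta_i|$ and
$\operatorname{sgn}\delta_j=\sigma_{ij}\operatorname{sgn}\delta_i$. Following
these edges leads to a positive cycle with $p(C)>1$, contrary to (C1).

Now assume (C2), and let $y(t)=\log x(t)$ stay in a compact convex set $Y$ for
all $t\in\R$. Take $\theta$ from Corollary~\ref{cor:two}. Call an edge
\emph{internal} if its endpoints lie in the same strongly connected component.
Put $r_{ij}=p_{ij}/\mu$ on internal edges and $r_{ij}=p_{ij}\mu^N$ on the
others. Cycles use only internal edges, so by (C1) and (C2) we may apply
Lemma~\ref{lem:weights}. With the resulting weights, define
\[
g_{ij}=\theta\,p_{ij}\,w_j/w_i,\qquad \tilde y_i(t)=y_i(t)/w_i .
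\]
Both $\tilde y$ and its derivative are bounded. Corollary~\ref{cor:two},
applied to the points $y(t)$ and $y(s)$, says that $\tilde y$ has property (P)
for the gains $g_{ij}$.

It remains to check (i) and (ii) in Proposition~\ref{prop:key}. On a positive
cycle the gains have product $\theta^{|C|}p(C)<1$. Next, $g_{ij}\le\mu$ on
internal edges and $g_{ij}\le\mu^{-N}$ on the others. A chain with $q$
non-internal edges contains at most $q+1$ runs of consecutive internal edges.
The heads of the edges in one run are distinct and form a path within one
component, so a run has at most $N$ edges. Since $\mu=1+\gamma/N$, the product
of the gains on the chain is at most
\[
\mu^{N(q+1)}\mu^{-Nq}=\mu^N\le e^{\gamma}<1/(1-\gamma).
\]
By Proposition~\ref{prop:key}, $\tilde y$ is constant.
\end{proof}

We can now prove the main result.

\begin{theorem}[global stability on the open orthant]\label{thm:global}
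Let the network satisfy \emph{(C1)} and \emph{(C2)}, and let the parameters be
such that \eqref{eq:sys} has an equilibrium $\xbar\in\Rpp$. Then:
\begin{enumerate}\itemsep1pt
\item[(a)] there is no other equilibrium in $\Rpp$;
\item[(b)] $\xbar$ is globally asymptotically stable on $\Rpp$;
\item[(c)] for each compact $Q\subset\Rpp$ there are $M,\nu>0$ such that
\[
\rho\bigl(x(t),\xbar\bigr)\le Me^{-\nu t}\rho\bigl(x(0),\xbar\bigr)
\qquad\text{for all }x(0)\in Q,\ t\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is contained in Theorem~\ref{thm:entire}, and (b) follows from (c). To
prove (c), let $\varphi_t$ be the flow and let $K\supset Q\cup\{\xbar\}$ be a
box from Lemma~\ref{lem:box}. The compact sets $\varphi_t(K)$ decrease as $t$
grows. Each point of their intersection lies on a solution that stays in $K$
for all real times. By Theorem~\ref{thm:entire}, the intersection is
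$\{\xbar\}$.

By Theorem~\ref{thm:local}, an estimate of the form (c) holds on some
neighbourhood of $\xbar$. By compactness, this neighbourhood contains
$\varphi_T(K)$ for some $T$. On $[0,T]$ the distance $\rho(x(t),\xbar)$ grows at
most by a fixed factor, because $G$ is Lipschitz on $\log K$. These two bounds
give (c).
\end{proof}

\begin{theorem}[global stability on the closed orthant]\label{thm:closed}
Under \emph{(A2)}, \emph{(A3)}, \emph{(C1)} and \emph{(C2)}, system
\eqref{eq:sys} has a unique equilibrium in $\Rp$. This equilibrium is positive
and stable, and every solution in $\Rp$ converges to it.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:pos} with Theorem~\ref{thm:global}.
\end{proof}

Call a strongly connected network \emph{structurally globally stable} if the
conclusion of Theorem~\ref{thm:closed} holds for all parameters satisfying
(A3). We have shown that (C1) and (C2) are sufficient for this property, and
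that (C1) and (S) are necessary. This identifies exactly the edges of a
Michaelis--Menten network that can tolerate some cooperativity.

\begin{corollary}\label{cor:edges}
Let $E_0$ be a nonempty set of edges in a strongly connected signed graph, and
give exponent one to all other edges.
\begin{enumerate}\itemsep1pt
\item[(a)] If no edge of $E_0$ lies on a positive cycle, the network is
structurally globally stable whenever the exponents on $E_0$ are at most
$1+1/(36NL)$.
\item[(b)] Otherwise, it is not structurally globally stable for any choice of
exponents greater than one on $E_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), both (C1) and (C2) hold. In (b), (C1) fails.
\end{proof}

\begin{corollary}\label{cor:order}
For $n\ge3$, let $\mu_n$ be the supremum of the numbers $\mu'$ with the
following property: every strongly connected network on $n$ nodes that satisfies
\emph{(C1)}, and has $p(C)^{1/|C|}\le\mu'$ on all negative cycles, is
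structurally globally stable. Then
\[
\frac1{36n^2}\;\le\;\mu_n-1\;\le\;\sec\frac\pi n-1\;\le\;\frac9{n^2}.
\]
\end{corollary}

\begin{proof}
The first inequality follows from Theorem~\ref{thm:closed}, since $NL\le n^2$.
For the second, a negative $n$-cycle with a common exponent above
$\sec(\pi/n)$ violates (S). The third is an equality for $n=3$, and it holds for
larger $n$ because $(\sec u-1)/u^2$ increases on $(0,\pi/2)$.
\end{proof}

\begin{remark}\label{rem:noN}
In Theorems~\ref{thm:entire}--\ref{thm:closed}, one may replace (C2) by
\[
\prod_{\text{edges}}\max(p_{ij},1)\le1+\frac1{36L}.
\]
A chain uses each edge at most once, so hypothesis (ii) of
Proposition~\ref{prop:key} then holds with all $w_i=1$. Condition (S) also
holds, since $\sec^m(\pi/m)\ge1+\pi^2/(2m)$. This version does not involve $N$,
and it can be better than (C2) when few edges are cooperative.
\end{remark}

\section{Delays}\label{sec:delay}

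For Michaelis--Menten networks, global stability survives arbitrary delays
\cite[Theorem~6]{Sontag}. For Hill networks this remains true precisely in the
small-gain range, where the signs play no role. Consider
\begin{equation}
\dot x_i(t)=-d_ix_i(t)+b_i+\sum_{j\to i}h_{ij}\bigl(x_j(t-\tau_{ij})\bigr),
\label{eq:delay}
\end{equation}
with constant delays $\tau_{ij}\ge0$. The first half of the next theorem is a
weighted version of the result in \cite{Sontag}.

\begin{theorem}\label{thm:delay}
If $p(C)\le1$ for every cycle, then for all parameters and delays, any
equilibrium $\xbar\in\Rpp$ of \eqref{eq:delay} is stable and attracts all
solutions with continuous initial data in $\Rpp$. If $p(C)>1$ for some cycle, of
either sign, then \eqref{eq:delay} has an unstable positive equilibrium for some
parameters and delays.
\end{theorem}

\begin{proof}
Suppose that $p(C)\le1$ for all cycles. Take weights with $p_{ij}w_j\le w_i$
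from Lemma~\ref{lem:weights}, and let
$K_r=\prod_i[e^{-rw_i}\xbar_i,e^{rw_i}\xbar_i]$. By \eqref{eq:gain} and (A1),
\begin{equation}
e^{-rw_i}\xbar_i<f_i(\xi)/d_i<e^{rw_i}\xbar_i
\qquad\text{for }\xi\in K_r,\ r>0 .
\label{eq:inward}
\end{equation}
While the history of a solution lies in the box $K_r$, the production term of
node $i$ equals $f_i(\xi)$ for some $\xi\in K_r$. By \eqref{eq:inward}, a
solution with initial data in the interior of $K_r$ never reaches the boundary.
This gives stability and boundedness.

Given a solution, let $r$ be the infimum of those $r'>0$ for which it
eventually stays in $K_{r'}$. Suppose that $r>0$. By \eqref{eq:inward} and
compactness, there are $0<r_1<r<r_2$ such that $\xi\mapsto(f_i(\xi)/d_i)_i$
maps $K_{r_2}$ into $K_{r_1}$. Variation of constants then shows that the
solution approaches $K_{r_1}$, contrary to the definition of $r$. So $r=0$ and
$x(t)\to\xbar$.

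Now suppose that $p(C)>1$. For small $\eta$, the matrix $M_\eta$ of
Lemma~\ref{lem:cycle} has an eigenvalue $\chi$ with $|\chi|>1$. Give all edges
the same delay $\tau$. Then $z/\tau$ is a characteristic root of the
linearization whenever $(1+z/\tau)e^z=\chi$. At $1/\tau=0$ this equation has the
simple root $z=\log\chi$, whose real part is positive. By the implicit function
theorem, it has a root with positive real part for all large $\tau$. An
equilibrium with such a characteristic root is unstable \cite{HaleVL}.
\end{proof}

\begin{remark}
The same parameters show that Theorem~\ref{thm:global} cannot be obtained by
putting weights into the Thompson metric. If $\max_i|\log x_i|/w_i$ were
nonincreasing along solutions near $(1,\dots,1)$, linearization would give
$\sum_j|(M_\eta)_{ij}|w_j\le w_i$ for all $i$. This is impossible when $M_\eta$
has an eigenvalue of modulus greater than one.
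\end{remark}

\section{A more general result}

In the proof of Theorem~\ref{thm:entire}, the Hill functions enter only through
the signs of the Jacobian and inequality \eqref{eq:dom}. We record the resulting
statement for general vector fields. To cover interactions that are not
monotone, we now allow two edges of opposite signs from $j$ to $i$. They share
the same number $p_{ij}>0$, and sums over $j\to i$ count each such $j$ once.

\begin{theorem}\label{thm:general}
Let $G$ be a $C^1$ vector field on an open convex set $\Omega\subset\R^n$, and
let a signed graph with numbers $p_{ij}$ satisfy \emph{(C1)} and \emph{(C2)}.
Suppose that at every point of $\Omega$:
\begin{enumerate}\itemsep1pt
\item[(H1)] each nonzero derivative $\partial G_i/\partial y_j$ with $j\ne i$
has the sign of some edge $j\to i$;
\item[(H2)] inequality \eqref{eq:dom} holds for every $i$.
\end{enumerate}
Then $\dot y=G(y)$ has at most one equilibrium. Every solution that stays in a
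compact subset of $\Omega$ for $t\ge0$ converges to an equilibrium, and that
equilibrium is exponentially stable.
\end{theorem}

\begin{proof}
Each nonzero off-diagonal entry $A_{ij}$ of an averaged Jacobian has the sign of
some edge $j\to i$. Using that edge, the proof of Corollary~\ref{cor:two} applies
on every compact convex subset of $\Omega$. Every compact subset of $\Omega$
lies in such a set. The proofs of Theorem~\ref{thm:entire} and of the first half
of Theorem~\ref{thm:local} therefore apply as well. Finally, the $\omega$-limit
set of a solution as in the statement is nonempty, compact and invariant. So it
consists of equilibria, and hence of a single point.
\end{proof}

For $\dot x_i=-d_ix_i+f_i(x)$, with $f_i$ any positive $C^1$ function on $\Rpp$,
condition (H2) in logarithmic coordinates reads
\[
x_i\frac{\partial f_i}{\partial x_i}
+\sum_{j\to i}\frac{x_j}{p_{ij}}\Bigl|\frac{\partial f_i}{\partial x_j}\Bigr|
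<f_i(x).
\]
Condition (H3$'$) of \cite{Sontag} implies this for the complete graph with both
signs and all $p_{ij}=1$. For fixed $p_{ij}$, the displayed inequality is
preserved under sums. It also holds for self-activating Hill terms with exponent
at most one, and for self-inhibiting Hill terms with any exponent.

\section{Discussion}

For an analytic flow that is nonexpansive in a polyhedral norm, bounded
trajectories approach the set of equilibria; see Jafarpour, Cisneros-Velarde and
Bullo \cite{JCB}, and Duvall and Sontag \cite{DuvallSontag}. Thus oscillations
are still absent on the boundary of the class of sup-norm contractions.
Theorem~\ref{thm:general} is a quantitative relative of this fact. It shows that
they remain absent at an explicit distance outside that class, provided that
the excess gain is confined to negative cycles. Our argument compares one
solution with itself at two different times, so it depends on the system being
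autonomous.

Theorems~\ref{thm:global} and~\ref{thm:closed} contain the uniqueness and global
stability assertions of Theorems~3 and~4 in \cite{Sontag}. For exponents up to
one, that paper also gives an explicit Lyapunov function and an explicit rate,
which we do not obtain in the larger range.

We have not determined the exact threshold for global stability. The constant
$1/36$ has not been optimized, and the margin is numerically far from covering
a common exponent of two. Corollary~\ref{cor:order} settles its order in terms
of $n$. For a given strongly connected graph with no positive cycle and $L\ge3$,
however, our bounds on a common exponent are $1+1/(36NL)$ and $\sec(\pi/L)$. The
two margins have the same order only when $N/L$ is bounded. We do not know
whether a margin depending on $L$ alone is possible.

\end{document}
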